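# Accurate eigenvectors of arrowhead matrices with long exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of computing all eigenvalues and all eigenvector components of an irreducible real symmetric arrowhead matrix of order $n$ with high relative accuracy, when the entries have $p$-bit mantissas and $L$-bit exponents. The shift-and-invert approach needs one element of the inverse in higher precision, and this element can lose exponentially many bits. We show how to compute it without carrying those bits. If all entries have the form $m\beta^e$ with $|m|<2^p$, where $\beta$ is a power of two and $\log_2\beta\ge C(n+p)^{11}$, a deterministic algorithm runs in time polynomial in $n$, $p$ and $L$. For arbitrary entries, a randomized algorithm needs $(n+p)^{O(\sqrt n)}L^{O(1)}$ bit operations, whereas the known methods are exponential in $n$ or in $L$. Neither result assumes anything about gaps or condition numbers. Both extend to Hermitian arrowhead, diagonal-plus-rank-one and triangular arrowhead matrices.

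## 1. Introduction and Preliminaries

Let

$$A=\begin{bmatrix}D&z\\ z^T&\alpha\end{bmatrix},\qquad D=\operatorname{diag}(d_1,\dots,d_{n-1}),\qquad z=\begin{bmatrix}\zeta_1&\cdots&\zeta_{n-1}\end{bmatrix}^T$$

be a real symmetric arrowhead matrix. Throughout, $A$ is ordered and irreducible, that is, $d_1>\dots>d_{n-1}$ and all $\zeta_j\ne0$. Its eigenvalues strictly interlace the poles $d_j$ and are the zeros of

$$f(\lambda)=\alpha-\lambda-\sum_{j=1}^{n-1}\frac{\zeta_j^2}{d_j-\lambda}.$$

The eigenvector for $\lambda$ is proportional to

$$\begin{bmatrix}(D-\lambda I)^{-1}z\\-1\end{bmatrix}.\tag{1}$$

The algorithms in [1, 2] solve this problem with small errors in norm. Jakovčević Stor, Slapničar and Barlow [3, 4] obtain small relative errors in every component. They shift $A$ to the nearest pole $d_i$ and invert. All elements of the inverse are computed accurately, except possibly

$$b=-\frac1{\zeta_i^2}\Big(\alpha-d_i-\sum_{j\ne i}\frac{\zeta_j^2}{d_j-d_i}\Big).\tag{2}$$

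They show that double the working precision $\varepsilon_M$ suffices for $b$ if the condition number $K_b$ of this sum is $O(1/\varepsilon_M)$. For larger $K_b$ they raise the precision accordingly [3, Section 4]. Their analysis places no limit on the exponents, and then $\log K_b$ can be exponential in the length of the input (Example 1).

In this paper we ask whether accurate eigenvectors must cost as much as the cancellation in $b$ suggests. We show that they need not.

We use Demmel's long exponent model [5]. A floating-point number $m2^e$ is stored as a pair of integers, and we count bit operations. The entries of $A$ satisfy $|m|<2^p$ and $|e|<2^L$. An approximation $\tilde y$ of $y$ has relative error at most $\eta$ if $|\tilde y-y|\le\eta|y|$, so zeros must be found exactly. A sum of floating-point numbers can be computed with any such error in time polynomial in its length and $\log(1/\eta)$, by storing only the nonzero bits [5, Section 6]. This is called sparse arithmetic.

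The state of the art in this model is, to our knowledge, as follows.

- Each minor of $A$ has at most $n$ monomials, so the singular values can be computed accurately in polynomial time [5, 6]. The accompanying bounds for the vectors are normwise and depend on relative gaps.
- Evaluating (2) in sufficiently high precision costs $(np2^L)^{O(1)}$.
- Clearing the denominators in (2) and using sparse arithmetic costs $2^{O(n)}(pL)^{O(1)}$. The expressions which [5] evaluates in polynomial time are products of powers of polynomials with few monomials, and the numerator of (2) has exponentially many.
- Accurate evaluation of a general arithmetic circuit is equivalent to the problem PosSLP [7], for which there is conditional evidence of hardness [8].

We call a set of numbers, or a matrix, *graded with base* $\beta=2^\omega$ if all its members have the form $m\beta^e$ with $|m|<2^p$. The limit $\beta\to\infty$ belongs to singular perturbation theory. There the leading terms are found under non-degeneracy conditions, or by passing to successively higher orders [9, 10]. For arrowhead matrices the order which matters can be exponential in $n$.

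Our main result, Theorem 6, gives all eigenvalues and all eigenvector components with relative error at most $2^{-p}$,

- deterministically in polynomial time, for graded matrices with $\log_2\beta\ge C(n+p)^{11}$;
- by a randomized algorithm in $(n+p)^{O(\sqrt n)}L^{O(1)}$ bit operations, for all matrices.

For $p$ polynomial in $n$, the second bound replaces $2^{O(n)}$ by $2^{O(\sqrt n\log n)}$. We do not prove a polynomial bound for all matrices. The algorithms serve to establish complexity bounds and are not intended to compete with [3] on IEEE data.

The idea is to expand each fraction in (2) into a geometric series. If $d_j$ and $d_i$ have the same mantissa up to sign, the series is periodic. Periodic series can cancel for exponentially long, but such a stretch can be crossed by bisection. We prove that the remaining series cannot behave in this way: a group of them either telescopes exactly, or stops the cancellation after a limited number of terms. They can therefore be truncated.

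Section 2 reduces the eigenvalue problem to sums like (2). Section 3 contains the two truncation theorems, and Section 4 the complete algorithm. Sections 5 and 6 give examples and applications. All proofs are collected in Appendix A.

## 2. Basic shift algorithm

Let $\Sigma=\{0,d_1,\dots,d_{n-1}\}$. Choose a shift $\sigma\in\Sigma$ and put $\delta_j=d_j-\sigma$. For $\xi\ne0$ let

$$J=\{j:|\delta_j|>|\xi|\},\qquad S_J=\alpha-\sigma-\sum_{j\in J}\frac{\zeta_j^2}{\delta_j}.$$

For $\sigma=d_i$ and small $\xi$ we have $S_J=-\zeta_i^2b$. There are at most $n^2$ sums $S_J$ in all. If $\sigma+\xi$ is not a pole, then

$$f(\sigma+\xi)=S_J-\xi-\sum_{j\in J}\frac{\zeta_j^2\xi}{\delta_j(\delta_j-\xi)}-\sum_{j\notin J}\frac{\zeta_j^2}{\delta_j-\xi}.\tag{3}$$

This variant of the shift from [3] confines all harmful cancellation to $S_J$.

**Theorem 1.** *Let $\eta\le2^{-8}$, and let $|\delta_j-\xi|\ge|\xi|/2>0$ for all $j$. Approximate each of the $n+1$ terms on the right of (3), with $S_J$ counted as one term, with relative error at most $\eta$. If the exact sum of the approximations differs in sign from $f(\sigma+\xi)$, then $A$ has an eigenvalue $\lambda$ with $|\lambda-\sigma-\xi|\le32\eta|\xi|$.*

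In Algorithm 1, a *test* is the computation of the sign described in Theorem 1.

**Algorithm 1** (the $k$-th eigenpair of $A$, given the sums $S_J$).

1. Use interlacing, and the sign of $f(0)$ if $0$ is not a pole, to find the component of $\mathbb R\setminus\Sigma$ which contains $\lambda$. If $\lambda=0$, return (1), normalized.
2. If the component is unbounded, let $\sigma$ be its endpoint and set $\Delta=\infty$. Otherwise let $\Delta$ be its length, test its midpoint, and let $\sigma$ be the endpoint on the side indicated by the test.
3. Find $\mu=\lambda-\sigma$ by bisection, first on the exponent and then on the mantissa. Points with $|\xi|>2\Delta/3$ are declared too large without a test.
4. Return $\lambda=\sigma+\mu$ and the vector (1), normalized, using $d_j-\lambda=\delta_j-\mu$.

**Theorem 2.** *There is an absolute constant $c_0$ with the following property. Given all sums $S_J$ with relative errors at most $\eta=2^{-p-c_0}$, Algorithm 1 computes all eigenvalues and all components of the normalized eigenvectors with relative errors at most $2^{-p}$, in $(npL)^{O(1)}$ bit operations.*

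## 3. Accuracy of truncation

### 3.1. Classes and packets

Each $S_J$ has the form

$$S=\sum_{j=1}^N\frac{a_j}{y_j-y_j'},\qquad y_j\ne y_j',\tag{4}$$

with floating-point data and $N\le n+1$. We consider any such sum, with $a_j\neq0$. Let $M\ge32$ be a power of two which is at least $N$ and exceeds all mantissa lengths by at least two.

Let $\beta$ be the base in the graded case. In the general case let $\beta=2$ and make all mantissas odd. Dividing each fraction by the member of its denominator with the larger exponent gives $S=g(1/\beta)$, where

$$g=\sum_{j=1}^Ng_j,\qquad g_j(x)=\frac{c_jx^{s_j}}{1-r_jx^{e_j}},\qquad c_j=\frac{w_j}{v_j},\quad r_j=\frac{u_j}{v_j}.$$

Here $u_j$, $w_j$ and $v_j>0$ are integers of absolute value less than $2^M$, and $e_j\ge1$ is the distance between the exponents of $y_j$ and $y_j'$.

If these exponents are equal, or one of the two numbers is zero, the denominator is a single floating-point number. In the graded case we then take $r_j=0$ and $e_j=1$. For $\beta=2$ we write its odd part as $2-u_j$ and take $v_j=e_j=1$. Thus, for $\beta=2$, all of $u_j,v_j,w_j$ are odd.

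The term $g_j$ expands into *monomials* with coefficients $c_jr_j^k$ at *positions* $s_j+ke_j$, $k\ge0$. We call $s_j$ its *start*. The term is *periodic* if $|r_j|=1$ and *geometric* if $|r_j|\notin\{0,1\}$.

Geometric terms with the same value of $|r_j|^{1/e_j}$ form a *class*. The *step* $e$ of a class is the greatest common divisor of its numbers $e_j$. By Bézout's identity there is a positive rational $r\ne1$ such that, throughout the class,

$$e_j=m_je,\qquad |r_j|=r^{m_j},\qquad 1\le m_j\le M.\tag{5}$$

The last bound holds because the numerator or the denominator of $r^{m_j}$ is at least $2^{m_j}$. To decide whether two terms are in the same class, we reduce $e_j/e_l$ to lowest terms $a/a'$ and check that $a,a'\le M$ and $|r_j|^{a'}=|r_l|^{a}$.

Let $K\ge2$ be an integer. A class is *truncated* as follows.

- Sort its terms by their starts, and break the list wherever two consecutive starts differ by more than $2Ke$. The pieces are called *packets*.
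- For a packet $P$ with last start $s_P$, choose an integer *cut* $T_P\in[s_P+Ke,\ s_P+(K+1)e)$ such that no monomial of $P$ has its position in $(T_P,\ T_P+\lfloor e/(2M)\rfloor]$. This is possible because an interval of length $e$ contains at most $M$ of these positions.
- Split $g_P=\sum_{j\in P}g_j$ into its *head*, the monomials at positions up to $T_P$, and its *tail* $R_P$. Discard the tail.

We denote the truncated sum by $g^\circ$. Each term contributes at most $2KM$ monomials to its head. Put

$$V=\prod_{j=1}^Nv_j^{2KM+1},\qquad h=3KM^3.$$

Then $V\le2^h$, and

$$Vc_jr_j^k\in\mathbb Z,\qquad |Vc_jr_j^k|\le2^h\tag{6}$$

for $k\le2KM$, and for all $k$ if $g_j$ is not geometric. In particular, (6) covers the heads and the first discarded monomial of each term.

### 3.2. Graded data

**Theorem 3.** *Truncate all classes with $K=M^7$. Then $g$ and $g^\circ$ are both zero, or they have the same leading term $\gamma x^t$ at $x=0$. In the latter case, if $\log_2\beta\ge M^{11}$, then $\gamma\beta^{-t}$ approximates $S$ with relative error at most $2^{-M-2}$.*

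Neither $K$ nor the bound on $\beta$ depends on the exponents. In the proof, the other classes with small steps are annihilated by a polynomial, and all remaining terms are eliminated by linear algebra with small coefficients. What is left is a relation between widely spaced powers of $r$. A gap argument of the kind used for lacunary polynomials [11] excludes it.

### 3.3. Arbitrary data

For $\beta=2$, carries allow monomials at different positions to cancel, and we need a different argument. Let $B=M^6$. Let $\rho$ be the least positive integer such that, for the step $e$ of every class, one of the *bands*

$$(eB^s,\ eB^{s+1}],\qquad 0\le s<\rho,$$

contains at most $\rho$ of the numbers $e_1,\dots,e_N$, counted with multiplicity. Since the bands are disjoint,

$$\rho\le\lceil\sqrt N\rceil.\tag{7}$$

**Theorem 4.** *Let $\beta=2$ and $K=B^{2\rho}$. Truncate the classes with step $e>M^2h$, and leave the other classes unchanged. Then*

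$$|g^\circ(1/2)-S|\le2^{-M-2}|S|.$$

The proof uses a thinly populated band to build a multiple of all denominators below it whose binary digits fall into few blocks. If $S$ were too small, this multiple would have a large factor in common with the denominator of a packet, which it does not.

## 4. Final algorithm

It remains to evaluate the truncated sums, which still contain the periodic series in full.

**Theorem 5.** *The sum (4), with $L$-bit exponents, can be computed with relative error at most $2^{-M}$*

*(i) deterministically in $(ML)^{O(1)}$ bit operations, if its data are graded and $\log_2\beta\ge M^{11}$;*

*(ii) with probability at least $1-2^{-2M}$ in $M^{O(\rho)}L^{O(1)}$ bit operations, for arbitrary data.*

Part (i) uses an elementary case of the Hadamard product of short generating functions [12]. Part (ii) uses reduction modulo a random prime, as in [13].

**Algorithm 2** (the sum $S$ from (4)).

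1. Form the terms $g_j$ and their classes.
2. If the data are graded with $\log_2\beta\ge M^{11}$, truncate as in Theorem 3. Find the leading term $\gamma x^t$ of $g^\circ$ by bisection on the partial sums of the squared coefficients. Return $\gamma\beta^{-t}$, or $0$ if there is no leading term.
3. Otherwise, truncate as in Theorem 4. Find the leading bits of $g^\circ(1/2)$ by bisection on their position, working modulo a random prime.

Algorithms 1 and 2 together give the main result.

**Theorem 6.** *Let $A$ be an irreducible real symmetric arrowhead matrix of order $n$ with $p$-bit mantissas and $L$-bit exponents. All eigenvalues of $A$ and all components of its normalized eigenvectors can be computed with relative errors at most $2^{-p}$ at the following cost.*

*(i) If $A$ is graded with base $\beta$ and $\log_2\beta\ge C(n+p)^{11}$, where $C$ is an absolute constant, then $(npL)^{O(1)}$ bit operations suffice, deterministically.*

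*(ii) For every $A$, a randomized algorithm succeeds with probability at least $1-2^{-n}$ in $(n+p)^{O(\sqrt n)}L^{O(1)}$ bit operations.*

*(iii) Fix $k$, and write the nonzero poles with odd mantissas. If the nonzero distances between their exponents lie in $k$ intervals of the form $[y,(n+p)^ky]$, then the algorithm in (ii) runs in polynomial time.*

Part (iii) covers, for instance, poles whose exponents form an arithmetic progression with any difference. It places no condition on the mantissas, on $z$ or on $\alpha$.

**Remark 1.** We do not know whether $K=M^{O(1)}$ always suffices for $\beta=2$. If it did, the bound in (ii) would be polynomial. The unresolved sums have both carries and many numbers $e_j$ in each of many consecutive bands.

## 5. Examples

**Example 1.** Let $\beta\ge2$ be a power of two, $x=\beta^{-2}$ and $m=n-3\ge1$. Take $\alpha=1$ and

$$D=\operatorname{diag}(x^{-1},\,1,\,x^2,\,x^4,\dots,x^{2^m}),\qquad z=\begin{bmatrix}1&x^{2^{m+1}}&\beta^{-1}&\beta^{-2}&\cdots&\beta^{-2^{m-1}}\end{bmatrix}^T.$$

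This matrix is graded, with $p=1$ and $L=O(n+\log\log\beta)$. For the shift $d_2=1$, the classical identity $y/(1-y^2)=y/(1-y)-y^2/(1-y^2)$ gives

$$S=-\zeta_2^2b=-\frac{x}{1-x}+\sum_{j=1}^m\frac{x^{2^{j-1}}}{1-x^{2^j}}=-\frac{x^{2^m}}{1-x^{2^m}}.$$

Thus more than $2^m$ bits cancel. Storing only the nonzero bits does not help, since the first fraction has $2^m-1$ of them above the level of $S$. The product of the denominators, $\prod_{j=0}^m(1-x^{2^j})$, has $2^{m+1}$ terms.

The eigenvectors do depend on $S$. Since $f(1+\mu)=S+O(\mu)+\zeta_2^2/\mu$, there is an eigenvalue $1+\mu$ with $\mu\approx-\zeta_2^2/S$. The last component of its eigenvector, divided by the second, is $\mu/\zeta_2\approx-\zeta_2/S$. All terms of $S$ are periodic, so Algorithm 2 discards nothing and locates the leading bits of $S$ by bisection.

**Example 2.** Let $q=3\cdot2^{-e}$ with $e$ large, and let

$$S=\frac1{1-q}+\frac1{1+q}-\frac2{1-q^2}+\epsilon,$$

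where $\epsilon$ is an arbitrarily small floating-point number. Then $S=\epsilon$. Truncating each of the three series after $K$ terms leaves an error of order $q^K$, which can be far larger than $S$. However, the three terms form one packet, and its tail at a common cut is exactly zero. This is why we truncate packets and not single terms.

## 6. Applications

The proofs use only that $f$ has positive weights, and that each $S_J$ is a sum (4) with $O(n)$ terms and $O(p)$-bit mantissas. Hence Theorem 6 holds, with the same hypotheses and different constants, for the matrices in Sections 6.1–6.3.

### 6.1. Hermitian arrowhead matrices

The weight $\zeta_j^2$ is replaced by $(\operatorname{Re}\zeta_j)^2+(\operatorname{Im}\zeta_j)^2$, which contributes two terms to (4). By (1), the real and imaginary parts of each component are obtained with high relative accuracy.

### 6.2. Diagonal-plus-rank-one matrices

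Consider $D+\theta zz^T$ with $\theta\ne0$, distinct $d_j$ and nonzero $\zeta_j$. In $f$, replace $\alpha-\lambda$ by $-1/\theta$, which is an admissible term of (4). The term $-\xi$ disappears from (3), and the last component from (1). The proof of Theorem 1 is unchanged, except that the summand $1$ is omitted from $G$.

### 6.3. Triangular arrowhead matrices

Let $H=\begin{bmatrix}D&z\\0&\alpha\end{bmatrix}$ be nonsingular, with distinct $|d_j|$ and nonzero $\zeta_j$. Then $H^TH$ is an irreducible arrowhead matrix with poles $d_j^2$ and weights $d_j^2\zeta_j^2$. Its last diagonal element $\alpha^2+z^Tz$ enters (4) as $n$ separate terms. This gives each singular value $s$ and its right singular vector $y$. As in [3], the components of the left singular vector are $sy_j/d_j$ for $j<n$, and $\alpha y_n/s$.

### 6.4. Inertia and Cauchy matrices

For a floating-point $\sigma$ which is not a pole, the sign of $f(\sigma)$ determines the inertia of $A-\sigma I$. Each component of the product of a Cauchy matrix, given by its nodes, and a vector is also a sum (4). Theorem 5 therefore gives the exact inertia and the componentwise accurate product, with the bounds and hypotheses stated there.

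## Appendix A. Proofs

### Proof of Theorem 1

Write $F=f(\sigma+\xi)$ and

$$G=-f'(\sigma+\xi)=1+\sum_j\frac{\zeta_j^2}{(\delta_j-\xi)^2}.$$

Since $|\delta_j-\xi|\le2\max\{|\delta_j|,|\xi|\}$, the term with index $j$ in (3) has absolute value at most $2|\xi|\zeta_j^2/(\delta_j-\xi)^2$, whether or not $j\in J$. So the terms other than $S_J$ have total absolute value at most $2|\xi|G$, and $|S_J|\le|F|+2|\xi|G$.

The error in the computed sum is therefore at most $\eta(|F|+4|\xi|G)$. A wrong sign implies $|F|\le8\eta|\xi|G$.

Within distance $32\eta|\xi|\le|\xi|/8$ of $\sigma+\xi$, the distance to each pole changes by at most a quarter. Hence this range contains no pole, and $-f'\ge G/4$ on it. It follows that it contains a zero of $f$. $\square$

### Proof of Theorem 2

If $0$ is not a pole, then $f(0)$ is one of the sums $S_J$, so Step 1 is exact. The component found there contains no eigenvalue other than $\lambda$.

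Every tested point $\sigma+\xi$ lies in this component and has $|\xi|\le2\Delta/3$. So Theorem 1 applies, and the eigenvalue it produces is $\lambda$. Consequently $|\mu|\le0.6\Delta$ after Step 2. Moreover, every decision in Step 3 is correct once $|\xi|$ is multiplied by a suitable factor $1\pm32\eta$.

The matrix $2^{2^L}(A-\sigma I)$ has integer entries, so the product of its nonzero eigenvalues is a nonzero integer. Together with a bound on its norm, this gives $2^{-E}\le|\mu|\le2^E$ for an explicit $E$ with $O(L+\log(np))$ bits. Thus polynomially many tests give $\mu$ with relative error $O(\eta)$.

Apart from $S_J$, each test involves only products and quotients of sums of floating-point numbers. Sparse arithmetic evaluates these in polynomial time, and also determines $J$ exactly.

Every point of $\Sigma$ is at distance at least $2|\mu|/3$ from $\lambda$. Since $\Sigma$ contains $0$ and all poles, $\lambda$ and all differences $d_j-\lambda$ have relative errors $O(\eta)$. The same then holds for the components of (1) and for its norm. All implied constants are absolute. $\square$

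### Proof of Theorem 3

Write $[\phi]_t$ for the coefficient of $x^t$ in a series $\phi$. If all tails are zero as series, then $g=g^\circ$. Otherwise let $P$ be a packet with $R_P\ne0$ and the smallest cut, and let $e$ and $r$ be as in (5). Then $g$ and $g^\circ$ agree up to position $T_P$. For the first assertion it suffices to show that $[g]_t\ne0$ for some $t\in(s_P,s_P+Ke]$. Assume the contrary.

*Step 1: removing the other terms with small steps.* At most $M-1$ starts lie in this range. So it contains an interval $I=(t_0,t_0+M^6e]$ without starts.

The earlier packets of the class of $P$ have zero tails and end before $I$, and the later ones start after $I$. Hence this class contributes only $g_P$ on $I$. Terms with $r_l=0$, and terms which start after $I$, contribute nothing.

Among the remaining terms, call $g_l$ *fast* if it is geometric and $e_l\le M^4e$. Let $\mathcal L$ be the set of the others, so that $|\mathcal L|<M$. Put

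$$\Pi(x)=\prod_{l\text{ fast}}(v_l-u_lx^{e_l}).$$

Its degree is at most $M^5e$, and the absolute values of its coefficients sum to at most $2^{M(M+1)}$. For fast $l$, the product $\Pi g_l$ has no monomials beyond position $t_0+M^5e$. Therefore

$$[\Pi g_P]_t+\sum_{l\in\mathcal L}[\Pi g_l]_t=0,\qquad t_0+M^5e<t\le t_0+M^6e.\tag{A.1}$$

A term $l\in\mathcal L$ is periodic or has at most $M^2$ monomials in $I$. In both cases its coefficients in $I$ are a fixed rational number $\kappa_l$ times integers of absolute value at most $2^{M^3}$. Hence, in (A.1),

$$[\Pi g_l]_t=\kappa_l\,n_l(t),\qquad n_l(t)\in\mathbb Z,\qquad |n_l(t)|\le2^{2M^3}.\tag{A.2}$$

*Step 2: the packet survives.* If $g_P$ were a Laurent polynomial, its degree would be less than $s_P$, and $R_P$ would vanish. So $g_P$ has a pole on the circle $|x|=r^{-1/e}$. The zeros of $\Pi$ come from other classes and lie on other circles. Thus $\Pi g_P$ has infinitely many nonzero coefficients.

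Choose $t_1\in(t_0+M^5e,\ t_0+M^5e+e]$ such that the sequence

$$\pi(k)=r^{-k}[\Pi g_P]_{t_1+ke},\qquad k\ge0,$$

is not identically zero. By (5), it is a sum over $j\in P$ of sequences with $\pi_j(k+m_j)=\pm\pi_j(k)$. So it satisfies a recurrence of order at most $M^2$ with integer coefficients, of which the first and the last are $\pm1$. The recurrence can be run in both directions, and therefore any $M^2$ consecutive values of $\pi$ generate the same additive group.

Fix a prime $\ell$ with $\operatorname{ord}_\ell r\ne0$. We can then choose integers

$$k_i\in[4iM^4,\ 4iM^4+M^2),\qquad i=0,\dots,M,$$

such that all $\pi(k_i)$ are nonzero and have the same $\ell$-adic order. The positions $t_1+k_ie$ lie in the range of (A.1).

*Step 3: elimination.* The $M+1$ integer vectors $(n_l(t_1+k_ie))_{l\in\mathcal L}$ are linearly dependent. By Cramer's rule and (A.2), there is a dependence with integer coefficients $\gamma_i$, not all zero, such that $|\gamma_i|\le M!\,2^{2M^4}\le2^{3M^4}$. By (A.1),

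$$\sum_{i=0}^M\gamma_ir^{k_i}\pi(k_i)=0.$$

Each nonzero $\gamma_i$ has $\ell$-adic order between $0$ and $3M^4$, while the $k_i$ differ by more than $3M^4$. So the nonzero summands have distinct $\ell$-adic orders, and the sum cannot vanish. This contradiction proves the first assertion.

*Step 4: the numerical value.* By (6), $|\gamma|\ge2^{-h}$, and all coefficients of $g^\circ$ are at most $M2^h$ in absolute value. Every nonzero tail begins after position $t$. At $x=1/\beta$, the successive monomials of each term decrease by a factor of at least two. Hence

$$|S-\gamma\beta^{-t}|\le4M2^h\beta^{-t-1}\le\frac{4M2^{2h}}{\beta}\,|\gamma\beta^{-t}|.$$

Since $h=3M^{10}$ and $\log_2\beta\ge M^{11}$, the last fraction is at most $2^{-M-3}$. $\square$

### Proof of Theorem 4

In this proof all functions are evaluated at $x=1/2$. Put $Q_j=v_j2^{e_j}-u_j$, which is odd. Then

$$g_j=\frac{w_j2^{e_j-s_j}}{Q_j},\qquad |g_j|\le2^{2M+1-s_j}.\tag{A.3}$$

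For the inequality, use $|Q_j|\ge1$ if $e_j\le M+1$, and $|Q_j|\ge2^{e_j-1}$ otherwise.

If all tails have the value zero, there is nothing to prove. Otherwise let $P$ be a packet with $R_P\ne0$ and the smallest cut, and let $e>M^2h$ be its step. Put $\epsilon=2^{-s_P-Ke/2}$.

In a truncated class, the successive monomials of each term decrease by a factor of at least two. By (6), any sum of tails of packets therefore has absolute value at most

$$2M2^{h-T_P}\le2^{-M-2}\epsilon.\tag{A.4}$$

So it suffices to show that $|S|>\epsilon$. Assume that $|S|\le\epsilon$.

*Step 1: a multiplier with few blocks.* Choose $Y=eB^s$ with $0\le s<\rho$ such that $(Y,BY]$ contains at most $\rho$ of the numbers $e_l$. Call a term *fast* if

- it is periodic and $e_l\le BY$, or
- it belongs to a class, other than that of $P$, with step at most $BY/M$.

Fast terms have $e_l\le BY$, by (5). All classes which were not truncated consist of fast terms. Every other term outside the class of $P$ has $e_l>BY/M$.

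Consider the integers $2Yk$ with $0\le k\le B^\rho$. For each fast $l$ with $e_l>Y$, divide the residues modulo $e_l$ into at most $B$ intervals of length at most $Y$. Two of these integers fall into the same interval for every such $l$. Their difference $\tau$ satisfies

$$2Y\le\tau\le2YB^\rho,\qquad |\tau-k_le_l|<Y,$$

for some integers $1\le k_l\le3B^\rho$. For fast $l$ with $e_l\le Y$, put $k_l=1$. The odd integer

$$\Gamma_l=v_l^{k_l}2^{k_le_l}-u_l^{k_l}$$

is a multiple of $Q_l$. If $e_l\le Y$, then $|\Gamma_l|\le2^{3Y}$. If $e_l>Y$, then

$$2^Y\Gamma_l=\big(v_l^{k_l}2^{Y+k_le_l-\tau}\big)2^\tau-2^Yu_l^{k_l}.$$

The two integer coefficients here have total absolute value at most $2^{3Y}$, because $Mk_l+1\le h\le Y$. Multiplying over all fast terms gives an integer $\Gamma$, equal to $\prod_l\Gamma_l$ times a power of two, such that

$$\Gamma=\sum_{i=0}^\rho\gamma_i2^{i\tau},\qquad\gamma_i\in\mathbb Z,\qquad\sum_i|\gamma_i|\le2^{3MY}.\tag{A.5}$$

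*Step 2: a position with gaps.* Write

$$S=g_P+\sum_{l\text{ fast}}g_l+Z+R.$$

Here $Z$ consists of the periodic terms which are not fast and the heads of the remaining packets, and $R$ is the sum of the tails of those packets. By (A.4), $|R|\le\epsilon$.

Let $W=3M^2Y$ and $U=\rho\tau+W$. Since $\rho<M$ and $Y\le eB^{\rho-1}$,

$$U\le3MeB^{2\rho-1}\le Ke/M^3.$$

We claim that there is an integer $T\in(s_P,\ s_P+Ke/4]$ such that

(a) no monomial of $Z$ has its position in $(T+i\tau,\ T+i\tau+W]$ for any $0\le i\le\rho$;

(b) no fast term starts in $(T,\ T+U]$.

Only positions in $(s_P,\ s_P+Ke/2]$ matter for (a). The other packets of the class of $P$ have no head monomials there. Each of the other terms in $Z$ has at most $KeM/(2BY)+1$ monomials there. So the number of values of $T$ excluded by (a) or (b) is at most

$$(\rho+1)MW\Big(\frac{KeM}{2BY}+1\Big)+MU\le\frac{3Ke}{2M}+\frac{Ke}{M}+\frac{Ke}{M^2}<\frac{Ke}4.$$

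This proves the claim.

*Step 3: integrality.* Multiply the decomposition of $S$ by $2^TV\Gamma$, and put $\eta=2^{h+3MY-W}$. By (A.5), $|2^TV\Gamma|\le2^{T+U}\eta$. We consider the parts in turn.

- A fast term with $s_l\le T$ gives an integer, since $Q_l$ divides $\Gamma$.
- Any other fast term has $s_l>T+U$, by (b). By (A.3), it gives at most $2^{2M+1}\eta$ in absolute value.
- By (a) and (6), each number $2^{T+i\tau}VZ$ is within $M2^{h-W}$ of an integer. By (A.5), $2^TV\Gamma Z$ is within $M\eta$ of an integer.
- Each of $S$ and $R$ gives at most $\eta$ in absolute value, since $\epsilon\le2^{-T-U}$.

Thus the distance from $2^TV\Gamma g_P$ to the nearest integer is at most

$$2^{3M}\eta\le2^{4MY-W}<2^{-2M^2Y}.$$

Let $Q_P=\prod_{j\in P}Q_j$. By (5), $|Q_P|\le2^{M(Me+M+1)}\le2^{2M^2Y}$. By (A.3), $2^TQ_Pg_P$ is an integer. So $2^TV\Gamma g_P$ is a multiple of $1/Q_P$ which is closer than $1/|Q_P|$ to an integer, and hence it is an integer.

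The denominator of $2^TVg_P$ therefore divides both $Q_P$ and $\Gamma$. Since $Q_P$ is odd, we obtain

$$2^TVG\,g_P\in\mathbb Z,\qquad\text{where}\quad G=\prod_{j\in P}\ \prod_{l\text{ fast}}\gcd(Q_j,\Gamma_l).\tag{A.6}$$

*Step 4: the common divisors are small.* Fix $j\in P$ and a fast $l$. Put $e'=k_le_l$, $u'=u_l^{k_l}$ and $v'=v_l^{k_l}$, so that $e'\le3eB^{2\rho-1}$. By Dirichlet's approximation theorem there are integers $a\ge0$ and $1\le a'\le M^5$ with

$$|a'e'-ae_j|\le e_j/M^5\le e/M^4.$$

They satisfy $a\le3M^5B^{2\rho-1}+1\le K$ and $a'k_l\le3M^5B^\rho\le K$.

Modulo $\gcd(Q_j,\Gamma_l)$ we have $v_j2^{e_j}\equiv u_j$ and $v'2^{e'}\equiv u'$. Hence this odd number divides

$$v_j^{a}(u')^{a'}2^{ae_j}-u_j^{a}(v')^{a'}2^{a'e'}.$$

If this integer were zero, then $ae_j=a'e'$ and $r_j^{a}=r_l^{a'k_l}$, because all $u$'s and $v$'s are odd. That would place $g_l$ in the class of $P$, which is excluded. After division by the smaller of the two powers of two, its absolute value is at most $2^{1+2KM+e/M^4}$. Multiplying over at most $M^2$ pairs gives

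$$\log_2G\le h+e/M^2.\tag{A.7}$$

*Step 5: the contradiction.* Since $T_P\ge T$, (A.6) and (6) show that $2^{T_P}VG\,R_P$ is an integer, and it is nonzero by the choice of $P$. By the choice of the cut, all monomials of $R_P$ have positions at least $T_P+e/(2M)$. Using (6), (A.7) and $h<e/M^2$, we find

$$|2^{T_P}VG\,R_P|\le2M\,2^{\,2h+e/M^2-e/(2M)}\le2M\,2^{\,3e/M^2-e/(2M)}<1.$$

This is impossible. $\square$

### Proof of Theorem 5

*(i)* We have $1/(1+x^e)=(1-x^e)/(1-x^{2e})$. So the coefficient sequence of $g^\circ$ has the form $\sum_i\gamma_i\mathbf 1_{\mathcal A_i}$, with $M^{O(1)}$ sets $\mathcal A_i$, each a single point or an infinite arithmetic progression. The rational numbers $\gamma_i$ have $M^{O(1)}$ bits. Therefore

$$\sum_{t\le T}[g^\circ]_t^2=\sum_{i,j}\gamma_i\gamma_j\,\big|\mathcal A_i\cap\mathcal A_j\cap(-\infty,T]\big|.$$

The right side is computed exactly in polynomial time by the extended Euclidean algorithm, and it is nondecreasing in $T$.

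Clearing denominators shows that the leading term of a nonzero $g$ has its position between $\min_js_j$ and $\max_js_j+\sum_je_j$. Bisection on $T$ finds the leading term of $g^\circ$ in this range, or shows that there is none. Theorem 3 and one final rounding complete the proof.

*(ii)* Here $K=M^{12\rho}$. The denominators in the classes which are not truncated have $K^{O(1)}$ bits. For periodic terms we use $1/(2^e\mp1)=(2^e\pm1)/(2^{2e}-1)$. Writing all numerators in binary and using (6), we obtain

$$X=Vg^\circ(1/2)=\sum_{i=1}^m\pm\frac{2^{a_i}}{q_i},\qquad m=K^{O(1)}.$$

Each $q_i$ is either a positive integer with $K^{O(1)}$ bits, or equals $2^e-1$ for some $e\ge2$ given in binary. Below, "polynomial" means $(KL)^{O(1)}$. Define

$$I(T)=\sum_{i=1}^m\pm\big\lfloor2^{a_i+T}/q_i\big\rfloor,\qquad\text{so that}\qquad|2^TX-I(T)|<m.$$

Let $H=2^{M+4}m$. If $X\ne0$, then $|X|\ge2^{\min a_i}/\prod_iq_i$. So we know integers $T_0<T_1$ of polynomial length such that $|I(T_0)|\le H$, and such that $|I(T_1)|>H$ exactly when $X\ne0$.

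If $X\ne0$, bisection finds $T$ with $|I(T)|\le H<|I(T+1)|$. Then $|2^TX|>(H-m)/2$, so $2^{-T}I(T)$ approximates $X$ with relative error at most $2m/(H-m)\le2^{-M-2}$. Division by $V$ and Theorem 4 give the required accuracy.

It remains to decide whether $|I(T)|\le H$, and to find $I(T)$ if so. We compute $I(T)$ modulo a prime $\ell>2H$. Summands with $a=a_i+T<0$ vanish. For $a\ge0$ and explicitly given $q$,

$$\lfloor2^a/q\rfloor\equiv\big\lfloor(2^a\bmod q\ell)/q\big\rfloor\pmod\ell.$$

For $q=2^e-1$,

$$\lfloor2^a/q\rfloor=2^{a\bmod e}\sum_{0\le k<\lfloor a/e\rfloor}2^{ke}.$$

Both expressions are evaluated modulo $\ell$ in polynomial time by repeated doubling.

If $|I(T)|\le H$, the residue of least absolute value is $I(T)$ itself. Otherwise this residue lies in $[-H,H]$ only if $\ell$ divides the nonzero integer $\prod_{|c|\le H}(I(T)-c)$. That integer has at most $2^{(KL)^{O(1)}}$ prime factors. By Chebyshev's bound on the number of primes, a random prime of sufficiently large polynomial length avoids these factors, in all steps of the bisection, with the stated probability. $\square$

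### Proof of Theorem 6

Let $M$ be the least power of two which is at least $\max\{32,\ n+2p+c_0+2\}$. Then $M=O(n+p)$, and $M$ is admissible for all sums $S_J$. If $A$ is graded, so are the data of these sums, with mantissas of at most $2p$ bits.

Part (i) follows from Theorems 2 and 5(i). Part (ii) follows from Theorems 2 and 5(ii), the bound (7), and a union bound over at most $n^2$ sums.

In part (iii), each $e_j$ equals $1$ or is a distance between the exponents of two poles. The value $1$ lies in no band. Since $B\ge n+p$, each of the $k$ intervals meets at most $k+1$ bands. So one of any $k(k+1)+1$ consecutive bands is empty, and $\rho\le k(k+1)+1$. Theorem 5(ii) then gives a polynomial bound. $\square$
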